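# The Pseudodimension of $k$-mers in Reads, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of SPRISS, the algorithm of Santoro, Pellegrina and Vandin for approximating frequent $k$-mers, rest on an upper bound to the pseudodimension of $k$-mers in bags of reads. That bound counts the $k$-mers of a bag and ignores the fact that consecutive $k$-mers overlap. We ask how much the overlaps lower the pseudodimension, and answer up to an absolute additive constant, for all parameters. For bags of $\ell$ reads of length $L$ over $\sigma\ge2$ letters, the worst-case pseudodimension is
$$\log_2\min\Big\{\sigma^k,\ \ell(L-k+1),\ \frac{\rho\lambda^2}{\log_2\lambda}\Big\}+O(1),\qquad \rho=\frac{\ell L}{k},\quad \lambda=\log_2(\rho+3).$$
The same formula gives the VC dimension of $k$-mer presence, and for $\ell=1$ it answers a question of Golovnev, Göös, Reichman and Shinkar. We also obtain a tight bound on the number of count vectors of abundant $k$-mers, and show that patterns of unrestricted length have VC dimension $\log_2L+\frac12\log_2\log_2L+O(1)$.

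**keywords**: $k$-mer analysis; read sampling; pseudodimension; VC dimension; string matching

## 1 Introduction

Many analyses of sequencing data need only the frequent $k$-mers, and these can be estimated from a sample of the reads. The estimates must be accurate for all $k$-mers at once. In the analysis of SPRISS [1], the price of this requirement is measured by the pseudodimension: the largest number of bags of reads on which $k$-mers can realize every pattern of high and low counts.

The bound used there is, up to one unit, the logarithm of the number of $k$-mers in a bag. It would hold equally if a bag were an arbitrary set of $k$-mers. However, consecutive $k$-mers of a read share $k-1$ letters, so they tend to occur in the same reads. This suggests that a read of length $L$ should count as $L/k$ items rather than $L-k+1$.

Neither count is correct in general. When $k$ is small, the overlaps change the worst-case pseudodimension only by a constant. When $k$ is large they do lower it, but the count $L/k$ must be corrected by a factor of order $\log^2(L/k)/\log\log(L/k)$.

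### 1.1 Our Contributions

Logarithms are in base 2, and all hidden constants are absolute.

- We determine the worst-case pseudodimension of $k$-mers in bags of reads up to an additive constant, for every alphabet, $k$, read length and bag size (Proposition 5). For single reads with $\log^2L\le k\le L/4$ it is
$$\log\frac Lk+2\log\log\frac Lk-\log\log\log\frac Lk+O(1).$$
For single reads with $L\le 2k$ it is at most 9.
- We prove that, in reads of total length $\mu k$, the $k$-mers with at least $s$ occurrences have $O(\mu\log(\mu s)/\log s)$ distinct count vectors, and that this is tight (Proposition 2 and Section 6.2).
- We determine, up to an additive constant, the VC dimension of patterns of length *at most* $k$, for $k\ge20\log L$ (Proposition 6).

### 1.2 Related Works

Pellegrina, Pizzi and Vandin [2] bounded the VC dimension of $k$-mers in bags of $\ell$ independent positions by $\lfloor\log\ell\rfloor+1$. Santoro, Pellegrina and Vandin [1] extended the argument to reads and to bags of reads, obtaining $\lfloor\log(\ell(L-k+1))\rfloor+1$.

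Golovnev, Göös, Reichman and Shinkar [3] studied the presence of a pattern in a single string. For patterns of length at most $k$, they determined the VC dimension up to lower-order terms, which are $O(\log\log L)$ for long patterns. For length exactly $k$ they used the same counting bound as [1], and left the regime $k=L^{1-o(1)}$ open. Their lower bounds concatenate one pattern for each subset to be realized. Our constructions instead make the patterns overlap. We know of no earlier bound that is tight to an additive constant across these regimes.

Our upper bound builds on the analysis of irreducible LCP values by Kärkkäinen, Manzini and Puglisi [4] and by Kempa and Kociumaka [5]. From [5, Lemma 3.3] we take two ideas: charging a branching to light trie edges at many depths, and using periodicity to limit the size of light subtrees. The lower bounds of [5] use padded counters, to which our grid of strings is related. A bound of order $\mu\log\mu$, the type given by that technique, would miss the third term of the pseudodimension. The new ingredient is an entropy weighting that gains a factor $\log s$.

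We also use three classical objects: de Bruijn strings [6], Hamming codes [7], and symmetric chain decompositions [8].

## 2 Preliminaries

Let $\Sigma\supseteq\{0,1\}$ be an alphabet of $\sigma$ letters. Strings are indexed from 0. A *read* is a string whose length is between $k$ and $L$. It has at most $w=L-k+1$ *positions*, that is, starting points of $k$-mers. For a bag (multiset) $I$ of reads, $o_I(K)$ is the total number of occurrences of the $k$-mer $K$ in $I$.

**Definition 1.** Bags $I_1,\dots,I_d$ are *shattered* with thresholds $t_1,\dots,t_d$ if for every $y\in\{0,1\}^d$ there is a $k$-mer $K_y$, the *witness* of $y$, such that
$$o_{I_i}(K_y)\ge t_i\iff y_i=1\qquad(1\le i\le d).$$
We write $PD=PD(\sigma,k,L,\ell)$ for the largest $d$ such that some $d$ bags of $\ell$ reads are shattered. We write $VC$ for the same maximum when all thresholds are 1.

Thus $PD$ is the largest pseudodimension, over all datasets, of the functions $I\mapsto o_I(K)$, and $VC\le PD$ is that of the functions $I\mapsto\min(1,o_I(K))$. Up to scaling, [1] uses the first family for single reads and the second for bags.

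The thresholds of shattered bags are positive. The witnesses are distinct, and at least half of them occur in $I_1$. This gives the bound of [1]:
$$2^{PD}\le\min\{\sigma^k,\,2\ell w\}.\tag{1}$$

Throughout, $\rho=\ell L/k\ge1$ and $\lambda=\log(\rho+3)\ge2$. For the lower bounds we first build short strings, and later pack them into reads.

**Definition 2.** A *$d$-scheme* consists of $d$ lists of strings of length at least $k$, called *pieces*, and of $k$-mers $K_y$, $y\in\{0,1\}^d$, such that:

- $K_y$ occurs in a piece of the $i$-th list if and only if $y_i=1$;
- no $K_y$ begins or ends with 0.

Every piece costs at least $k$ letters, so the aim is to use few pieces.

## 3 Warm-Up: A Simple Construction for Short $k$-mers

Using each witness as a piece requires $2^{d-1}$ pieces per list. To do better, we let several witnesses lie along one string, so that each coordinate of $y$ changes at most once along it. The Hamming code partitions the cube into such paths.

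For $s\ge 2$ a power of two and $0\le i<s$, let $\pi_i=1^i0^{s-1-i}\in\mathbb F_2^{s-1}$.

**Lemma 1.** *There is a set $C_s\subseteq\mathbb F_2^{s-1}$ of size $2^{s-1}/s$ such that every vector is uniquely of the form $\gamma+\pi_i$, with $\gamma\in C_s$ and $0\le i<s$.*

*Proof.* The vectors $\pi_1,\dots,\pi_{s-1}$ are a basis. Take the kernel of the linear map to $\mathbb F_2^{\log s}$ that sends $\pi_i$ to the binary expansion of $i$. ∎

Placing these paths along a de Bruijn string gives the following (see Supplemental Material, Section A).

**Proposition 1.** *If $d\ge2$ and $\sigma^k\ge2^{d+4}$, there is a $d$-scheme in which every list has at most $2^{d+1}/d$ pieces and at most $2^{d+4}$ positions in total.*

When $k=O(d)$, each list has total length $O(2^d)$, which matches (1). For larger $k$ a gap remains, and the next two sections close it from both sides.

## 4 A First Improvement: An Upper Bound That Accounts for Overlaps

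The *count vector* of a $k$-mer in a bag $R$ lists its number of occurrences in each read of $R$.

**Proposition 2.** *Let $R$ be a bag of reads of total length $\mu k$, and let $s\ge4$ be real. The $k$-mers with $o_R(K)\ge s$ have at most*
$$6\mu\,\frac{\log(4\mu s)}{\log s}$$
*distinct count vectors.*

Intuitively, when a window slides along a read, its count vector changes only where occurrences branch. A branching among $s$ occurrences carries at least $\log s$ bits of entropy, and the total available is $O(\mu\log(\mu s))$.

If $d$ bags are shattered, at least half of the witnesses occur at least $d/2$ times. This leads to the following. Both proofs are in Section B.

**Proposition 3.** *If $d\ge8$ bags of $\ell$ reads are shattered, then*
$$2^d\le12\,d\rho\,\frac{\log(2d^2\rho)}{\log(d/2)}.\tag{2}$$
*Consequently $PD\le\log(\rho\lambda^2/\log\lambda)+O(1)$, and $PD\le9$ when $\rho\le2$.*

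## 5 The Pseudodimension of $k$-mers in Bags of Reads

Proposition 1 saves a factor of order $d$ in the number of pieces, whereas (2) allows a factor $d^2/\log d$. We now show that the larger saving is possible.

We use strings of the form $U(x)\,M\,U(x)$, where $M$ is a marker and $U(x)$ writes in unary the $h$ coordinates of a grid point $x$. A window of length $k$ that contains $M$ sees all of $U(x)$ except for $s$ consecutive letters. When these letters hide one coordinate of $x$, the window occurs in the strings of $s$ collinear grid points.

As the window slides, it hides each of the $h$ coordinates in turn. One string therefore carries about $sh$ witnesses. The grid must have at most $2^d$ points, which permits $s$ of order $d$ and $h$ of order $d/\log d$. Two Hamming codes ensure that every $y\in\{0,1\}^d$ receives a witness.

**Proposition 4.** *If $d\ge16$ and $k\ge5d$, there is a $d$-scheme over $\{0,1\}$ in which every list has at most*
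$$\frac{128\cdot2^d}{\min\{k,\ d^2/\log d\}}$$
*pieces and at most $2^{d+4}$ positions in total.*

Our main result follows. The proofs of Propositions 4 and 5 are in Section C.

**Proposition 5.** *For all $\sigma\ge2$, $L\ge k\ge1$ and $\ell\ge1$, let*
$$\Phi=\min\Big\{\sigma^k,\ \ell w,\ \frac{\rho\lambda^2}{\log\lambda}\Big\}.$$
*Then*
$$\log\Phi-28\ \le\ VC\ \le\ PD\ \le\ \log\Phi+O(1).$$
*The lower bound holds with all reads of length exactly $L$.*

In particular, counts exceed presence by only a constant in worst-case dimension.

## 6 Applications

### 6.1 Sample Sizes for Frequent $k$-mers

The sample sizes in [1, Propositions 4 and 6] use (1) only as a bound on the pseudodimension, so Proposition 3 can be substituted whenever it is smaller. Let $u=\min(w,k)$, so that $\ell w\le\rho u\le2\ell w$. When $\sigma^k\ge\ell w$, Proposition 5 shows that (1) overestimates the pseudodimension by
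$$\max\Big\{0,\ \log\frac{u\log\lambda}{\lambda^2}\Big\}+O(1).$$
Overlaps therefore begin to matter when $u$ passes $\lambda^2/\log\lambda$.

In the metagenomic experiments of [1] with $k=31$, $L\approx100$ and $\ell\approx5\cdot10^5$, this threshold is about 100. Our bound does not reduce the sample there, since those parameters lie in the regime where (1) is tight up to a constant.

### 6.2 Counting Count Vectors

Indexes of read collections save space by storing each distinct count vector, or each distinct set of reads containing a $k$-mer, only once. Proposition 2 bounds the number of such entries for abundant $k$-mers. For every integer $s\ge4$, the bound is attained up to a constant factor for arbitrarily large $\mu$, with binary reads and 0/1 count vectors (Section D).

### 6.3 Learning a Hidden Pattern

For $\ell=1$, Proposition 5 gives the VC dimension of patterns of length exactly $k$ for every $k$, including the regime left open in [3]. The construction also applies to the main class of [3], where it shows that an upper bound of Sperner type is tight (Section D).

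**Proposition 6.** *Let $\sigma\ge2$, $L\ge4$ and $k\ge20\log L$. On strings of length $L$, the classifiers "contains $Y$" with $|Y|\le k$ have VC dimension $\log L+\frac12\log\log L+O(1)$.*

## 7 Conclusions

We determined the worst-case pseudodimension of $k$-mers in bags of reads up to an additive constant, and located the point at which overlaps start to lower it. The constants are not optimized. The results do not exclude smaller dimensions on particular datasets, or smaller samples from analyses that avoid the pseudodimension.

# Supplemental Material

## A Analysis of the Simple Construction

*Proof of Proposition 1.* Let $T$ be a string in which every $k$-mer occurs exactly once [6]. It has $\sigma^k$ positions. Call a position *good* if its $k$-mer neither begins nor ends with 0. At least $\sigma^k/4$ positions are good.

Let $s$ be the power of two with $d/2<s\le d$. Split the good positions, from left to right, into groups of $s$, and discard the remainder. There are at least $\sigma^k/(8s)$ groups. They span disjoint intervals, so at most $\sigma^k/(16s)$ of them span more than $16s$ positions. At least $\sigma^k/(16s)\ge2^d/s$ groups remain.

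Assign a different remaining group to each of the $2^d/s$ vectors $z\in C_s\times\mathbb F_2^{d-s+1}$. For $0\le i<s$, let the $i$-th $k$-mer of this group be the witness of $z+(\pi_i,0)$. By Lemma 1, every vector receives exactly one witness.

Fix $z$ and a coordinate $c$. The indices $i$ for which $z+(\pi_i,0)$ has a 1 in coordinate $c$ form an interval. If it is nonempty, add to list $c$ the shortest substring of $T$ containing the corresponding witnesses. This piece has at most $16s$ positions. It contains no other witness, since each $k$-mer occurs once in $T$.

Each list thus has at most $2^d/s\le2^{d+1}/d$ pieces and at most $16\cdot2^d$ positions. ∎

## B Analysis of the Upper Bound

Fix $R$, $\mu$ and $s$ as in Proposition 2, and let $\Lambda=4\mu$. Give each read a private start symbol and a private end symbol, not counted in its length. Every occurrence of a string over $\Sigma$ then has a *predecessor* symbol and a *successor* symbol.

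Write $o(X)$ for the number of occurrences of $X$ in $R$. For a $k$-mer $K$ that occurs in $R$, let $\deg^+(K)$ and $\deg^-(K)$ be its numbers of distinct successors and predecessors. Summing over these $k$-mers, define
$$\beta^\pm=\sum_K\min\Big\{\deg^\pm(K)-1,\ \frac{o(K)}s\Big\}.$$

**Lemma 2.** *$\beta^\pm\le2\mu\log(s\Lambda)/\log s$.*

*Proof.* By reversing the reads, it suffices to treat $\beta^+$. Fix an integer $j\in[k/2,k]$ and a string $X\in\Sigma^j$ that occurs in $R$. Call one most frequent successor of $X$ *heavy*, and the others *light*. Let $z(X)$ be the number of occurrences of $X$ with a light successor.

*Step 1: the $k$-mers with suffix $X$ contribute at most $\min\{z(X),o(X)/s\}$ to $\beta^+$.* Their occurrences give distinct occurrences of $X$, with the same successors. Moreover, each such $K$ has at least $\deg^+(K)-1$ occurrences whose successor is light for $X$.

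*Step 2: $o(Xa)\le\Lambda$ for every light $a$.* Suppose not, and let $a'$ be the heavy successor. Then $Xa$ and $Xa'$ both occur more than $\Lambda$ times. In particular $a,a'\in\Sigma$.

If the occurrences of $Xa$ in a read $r$ are more than $j/2$ apart, there are at most $2|r|/j\le4|r|/k$ of them. These bounds sum to $\Lambda$. Hence some read has two occurrences at distance $p\le j/2$, and $p$ is a period of $Xa$. Likewise, $Xa'$ has a period $p'\le j/2$. Then
$$a=X[j-p]=X[j-p-p']=X[j-p']=a',$$
a contradiction.

*Step 3: charging.* Let $\bar o(Y)=\min\{o(Y),s\Lambda\}$. Charge each occurrence of $X$ with successor $a$ the amount $\log(\bar o(X)/\bar o(Xa))\ge0$. We claim that the occurrences of $X$ pay in total at least
$$\min\{z(X),\,o(X)/s\}\cdot\log s.\tag{3}$$

We may assume $z(X)>0$. If $o(X)\ge s\Lambda$, then by Step 2 each occurrence with a light successor pays at least $\log s$, and the claim holds.

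Otherwise, put $\xi=o(X)/z(X)\ge1$. A light $a$ has $o(Xa)\le\min\{o(X)/2,z(X)\}$, so the total payment is at least $z(X)\max\{1,\log\xi\}$. For $\xi\ge s$ this is at least $z(X)\log s$. For $\xi<s$ it equals
$$o(X)\,\frac{\max\{1,\log\xi\}}{\xi}\ \ge\ o(X)\,\frac{\log s}s.$$
The last inequality holds because the fraction on the left is at least $1/2\ge(\log s)/s$ on $[1,4]$ and is decreasing on $[4,\infty)$. This proves the claim.

*Step 4: summing.* By Step 1 and (3), the charges for each $j$ total at least $\beta^+\log s$. There are more than $k/2$ values of $j$. On the other hand, for a fixed starting point in a read, the charges for consecutive $j$ telescope to at most $\log(s\Lambda)$. There are at most $\mu k$ starting points, so
$$(k/2)\,\beta^+\log s\le\mu k\log(s\Lambda).\qquad∎$$

*Proof of Proposition 2.* For each count vector with sum at least $s$, choose a $k$-mer $K$ with that vector for which the sum of the starting points of its occurrences is largest.

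If $\deg^+(K)\ge2$, then $K$ contributes at least 1 to $\beta^+$. So at most $\beta^+$ chosen $k$-mers are of this kind.

Otherwise, all occurrences of $K$ have the same successor $a$. Since $o(K)\ge2$ and end symbols are private, $a\in\Sigma$. Write $Ka=cK'$, where $c\in\Sigma$ and $K'$ is a $k$-mer. If $\deg^-(K')=1$, the occurrences of $K'$ are those of $K$ shifted by one, which contradicts the choice of $K$. Hence $\deg^-(K')\ge2$ and $o(cK')\ge s$.

The pair $(c,K')$ determines $K$. For a fixed $K'$, the number of possible $c$ is at most
$$\min\{\deg^-(K'),\,o(K')/s\}\le2\min\{\deg^-(K')-1,\,o(K')/s\}.$$
There are therefore at most $\beta^++2\beta^-$ count vectors, and Lemma 2 concludes the proof. ∎

*Proof of Proposition 3.* Let $R$ be the union, with multiplicities, of the $d$ bags, so that $\mu\le d\rho$. At least $2^{d-1}$ vectors $y$ have at least $d/2$ ones. Their witnesses have distinct count vectors. Since the thresholds are positive, each occurs at least $d/2$ times in $R$. Proposition 2 with $s=d/2$ gives (2).

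For $\rho\le2$ and $d=10$, the right side of (2) is at most $240\log400/\log5<900<2^{10}$. Subfamilies of shattered bags are shattered, so $PD\le9$.

In general, let $d=PD$. If $d\le\max\{8,\lambda\}$, the claim follows from $\rho\lambda^2/\log\lambda\ge4\rho\ge2^\lambda$. Otherwise $\log(2d^2\rho)\le2d$ and $\log(d/2)\ge\frac23\log d$, so (2) gives
$$2^d\le36\,\rho\,d^2/\log d.$$
This implies $d\le\lambda+2\log d+6$, and hence $d=O(\lambda)$. As $d>\lambda$, substituting back gives $2^d=O(\rho\lambda^2/\log\lambda)$. ∎

## C Analysis of the Main Technical Result (Proposition 5)

### C.1 The grid of strings

Let $s,h\ge2$ be integers and $q=4s$. For $x=(x_0,\dots,x_{h-1})\in\{0,\dots,q-1\}^h$, let $U(x)$ consist of $h$ *blocks* of length $q$, where block $t$ is $1^{x_t}\,0\,1^{q-1-x_t}$.

Let $M(g)$, for $g$ in a set of *labels*, be distinct binary strings of a common length. Each begins with $10001$, ends with 1, and contains $000$ only once. Put
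$$W(g,x)=U(x)\,M(g)\,U(x).$$

For $0\le t<h$ and $1\le a\le x_t\le b\le q-2$, let $Y(g,x,t,a,b)$ be the substring of $W(g,x)$ that

- starts at offset $b+1$ of block $t$ in the first copy of $U(x)$, and
- ends at offset $a-1$ of block $t$ in the second copy.

Its length is $hq+|M(g)|-(b-a+1)$, and it begins and ends with 1.

**Lemma 3.** *The string $Y(g,x,t,a,b)$ occurs in $W(g',x')$ if and only if $g'=g$, $x'$ agrees with $x$ outside coordinate $t$, and $a\le x'_t\le b$. The occurrence is then unique, and is at the same place as in $W(g,x)$.*

*Proof.* The string $000$ occurs exactly once in $W(g',x')$. An occurrence must therefore align $M(g)$ with $M(g')$, which fixes its place and forces $g=g'$. The remaining letters match exactly when $U(x)$ and $U(x')$ agree outside offsets $a,\dots,b$ of block $t$. This is the stated condition. ∎

Let $\kappa(x)=\sum_tx_t\bmod q$. Each residue is taken by $q^{h-1}$ points. Call $x$ an *anchor* if $\kappa(x)=0$.

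When $h$ is even, adding $(2s,\dots,2s)$ modulo $q$ matches the anchors into $G=q^{h-1}/2$ *pairs*. For every pair and every $t$, exactly one member of the pair has $s\le x_t<3s$.

### C.2 Proof of Proposition 4

*Parameters.* Let $s$ and $h$ be the largest powers of two with
$$s\le\frac d8,\qquad h\le\min\Big\{\frac d{2\log d},\ \frac kd\Big\}.$$
Then $s,h\ge2$, $hq\le k/2$, and
$$sh\ge\tfrac1{64}\min\{k,\ d^2/\log d\}.\tag{4}$$

Split the $d$ coordinates into $s-1$ *slide* coordinates, $h-1$ *stage* coordinates, and $e=d-s-h+2$ *address* coordinates. We have $e\ge d/2\ge h\log q$, so the power of two $G$ divides $2^e$.

Partition $\{0,1\}^e$ into classes of size $G$. Give a distinct label $g\in\{0,1\}^d$ to each triple formed by a vector $\gamma\in C_s$, a vector $\eta\in C_h$ and a class. There are $2^d/(shG)$ labels. For each label, match the vectors of its class with the anchor pairs. Write $\alpha(g,x)$ for the vector matched with the pair of the anchor $x$.

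Let $M(g)$ be $10001\,g_11\,g_21\cdots g_d1$, padded with ones to length $k-hq+s$. This is possible because $k-hq\ge k/2\ge2d+5$.

*Pieces.* For each label $g$, with its $\gamma$ and $\eta$, add the following pieces.

- **Slide list $c$**, for $1\le c<s$. If $\gamma_c=0$, add all $W(g,x)$ with $\kappa(x)\equiv c$. If $\gamma_c=1$, add all $W(g,x)$ with $\kappa(x)\equiv c-s\pmod q$.
- **Stage list $v$**, for $1\le v<h$. Add one piece for each anchor $x$. If $\eta_v=0$, it is the suffix of $W(g,x)$ that starts with block $v$ of the first copy of $U(x)$. If $\eta_v=1$, it is the prefix that ends with block $v-1$ of the second copy.
- **Address list $v$**, for $1\le v\le e$. Add $W(g,x)$ for each anchor $x$ with $\alpha(g,x)_v=1$.

Each list receives at most $2G$ pieces per label, hence at most $2^{d+1}/(sh)$ in all. Each piece has length between $k$ and $k+hq+s$, so it has at most $hq+s+1\le5sh$ positions. Together with (4), this gives both size bounds.

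*Witnesses.* Let $y\in\{0,1\}^d$. Applying Lemma 1 for $s$ and for $h$, write
$$y=(\gamma+\pi_i,\ \eta+\pi_t,\ \alpha),\qquad 0\le i<s,\quad0\le t<h.$$
Let $g$ be the label of $\gamma$, $\eta$ and the class of $\alpha$. Let $x$ be the anchor with $\alpha(g,x)=\alpha$ and $s\le x_t<3s$. Define
$$K_y=Y(g,\,x,\,t,\,x_t+i+1-s,\,x_t+i).$$
The last two arguments lie in $[1,q-2]$ and enclose $x_t$, and $K_y$ has length $k$.

By Lemma 3, $K_y$ occurs exactly in the strings $W(g,x')$ where $x'$ is obtained by adding some $\delta\in[i+1-s,\,i]$ to $x_t$. Such a point has $\kappa(x')\equiv\delta$. The integers in $(-s,s)$ are distinct modulo $q$, so $x$ is the only anchor among these points. We check the three kinds of lists.

- **Slide list $c$.** If $\gamma_c=0$, it contains $K_y$ exactly when $c\le i$. If $\gamma_c=1$, it does so exactly when $c-s\ge i+1-s$, that is, when $c>i$. In both cases the condition is $(\gamma+\pi_i)_c=1$.
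- **Stage list $v$.** The occurrence in $W(g,x)$ starts in block $t$ of the first copy and ends in block $t$ of the second. If $\eta_v=0$, the list contains $K_y$ exactly when $v\le t$. If $\eta_v=1$, it does so exactly when $v>t$. In both cases the condition is $(\eta+\pi_t)_v=1$.
- **Address list $v$.** It contains $K_y$ exactly when $\alpha_v=1$. ∎

### C.3 Proof of Proposition 5

The upper bound follows from (1) and Proposition 3. For the lower bound, let $d=\lfloor\log\Phi\rfloor-12$. If $d<16$, then $\log\Phi<28$ and there is nothing to prove. Assume $d\ge16$. We show that $VC\ge d$.

*Cutting.* Take the scheme of Proposition 4 if $k\ge5d$. Otherwise take that of Proposition 1, which applies because $\sigma^k\ge2^{d+12}$. In the second case $2^{d+1}/d\le10\cdot2^d/k$, so the size bounds of Proposition 4 hold in both cases.

Let $u=\min(w,k)$. Cut each piece with $p$ positions into $\lceil p/u\rceil$ pieces with at most $u$ positions, consecutive ones overlapping in $k-1$ letters. This preserves the $k$-mers of each list. The pieces now have length at most $\min\{L,2k-1\}$, and the number in each list is at most
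$$\frac{128\cdot2^d}{\min\{k,\,d^2/\log d\}}+\frac{16\cdot2^d}u\le\frac{144\cdot2^d}{\min\{u,\,d^2/\log d\}}.$$

*Packing.* Form the $i$-th bag from the $i$-th list. Within a read, separate the pieces by $0^k$, and pad with zeros to length $L$. Unused reads are $0^L$. A window of length $k$ that meets a separator or the padding begins or ends with 0, so it is not a witness.

A read holds at least $\max\{1,\lfloor L/(3k)\rfloor\}\ge L/(6k)$ pieces, so a bag holds at least $\rho/6$. We therefore obtain $d$ bags shattered with thresholds 1, provided that
$$864\cdot2^d\le\rho\min\{u,\ d^2/\log d\}.\tag{5}$$

*Checking (5).* First, $\rho u\ge\ell w\ge2^{d+12}$. For the second term there are two cases.

- If $2d\ge\lambda$, then since $\xi^2/\log\xi$ increases for $\xi\ge2$,
$$\frac{\rho d^2}{\log d}\ge\frac{\rho(2d)^2}{4\log(2d)}\ge\frac{\rho\lambda^2}{4\log\lambda}\ge2^{d+10}.$$
- If $2d<\lambda$, then $2^{2d}<\rho+3\le4\rho$, so $\rho>2^{d+14}$.

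In both cases (5) holds. ∎

## D Analysis of the Applications

*Tightness of Proposition 2.* Take integers $s\ge4$ and $h\ge2$, put $q=4s$, and let $k\ge2hq$. Use a single label $g$, with $M(g)=100011\cdots1$ of length $k-hq+s$. Let $R$ consist of all $q^h$ strings $W(g,x)$. Then $q^h\le\mu\le2q^h$, and the bound of Proposition 2 is $O(hq^h)$.

Choose a coordinate $t$, values for the other coordinates, and an interval of $s$ integers in $[1,q-2]$. By Lemma 3, some $k$-mer occurs once in each of the $s$ corresponding reads, and nowhere else. Different choices give different sets of reads. The number of choices is $hq^{h-1}(3s-1)\ge hq^h/2$. ∎

*Proof of Proposition 6.* The upper bound is a Sperner-type argument as in [3], which we include for completeness. Suppose $d\ge2$ strings are shattered. Consider the subsets of size $\lfloor(d-1)/2\rfloor+1$ that contain the first string. Their witnesses occur in that string. No two of them start at the same point, since one would then be a prefix of the other and the two subsets would be nested. Hence $\binom{d-1}{\lfloor(d-1)/2\rfloor}\le L$. This gives $2^d=O(L\sqrt d)$, and so $d\le\log L+\frac12\log\log L+O(1)$.

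For the lower bound we may assume that $L$ and $d$ are large. We modify Section C.2. Let $s=h$ be the power of two in $[\sqrt d,2\sqrt d)$. Replace the slide coordinates by two disjoint sets $A$ and $B$ of $n=\lfloor d/4\rfloor$ coordinates each. There remain $h-1$ stage coordinates and $e=d-2n-h+1\ge d/4$ address coordinates. Since $\log G=O(\sqrt d\log d)$, $G$ divides $2^e$.

The subsets of an $n$-set can be partitioned into $\binom n{\lfloor n/2\rfloor}$ chains in which consecutive sets differ by one element [8]. Cutting them gives a partition into $O(2^n/\sqrt d)$ such chains with at most $s$ sets each. Fix such partitions for $A$ and for $B$.

A label $g\in\{0,1\}^d$ now specifies a chain $A_0\subset\dots\subset A_p$, a chain $B_0\subset\dots\subset B_{p'}$, a vector $\eta\in C_h$, and an address class. Use the markers of Section C.2 without padding, so that $|M(g)|=2d+5$. Fill the stage and address lists as before. In addition, put $W(g,x)$:

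- in every list of $A_0\cup B_0$, if $\kappa(x)=0$;
- in the list of $A_c\setminus A_{c-1}$, if $\kappa(x)\equiv c$ with $1\le c\le p$;
- in the list of $B_c\setminus B_{c-1}$, if $\kappa(x)\equiv-c$ with $1\le c\le p'$.

Every $y$ can be written as $(A_i,\,B_{i'},\,\eta+\pi_t,\,\alpha)$ for some label $g$. Choose the anchor $x$ as before, and take the pattern
$$Y(g,\,x,\,t,\,x_t-i',\,x_t+i).$$
By Lemma 3, it occurs exactly in the strings $W(g,x')$ obtained by adding some $\delta\in[-i',i]$ to $x_t$. Among the lists of $A\cup B$, it therefore occurs exactly in those of $A_i\cup B_{i'}$. The verification of the stage and address lists is unchanged.

Each list has at most $2G$ pieces per label, for a total of
$$O\Big(\frac{2^{2n}}d\cdot\frac{2^{h-1}}h\cdot2^e\Big)=O(2^d/d^{3/2}).$$
Since $hq<16d$, the pieces have length $O(d)$ and the patterns have length at most $19d$.

Concatenate the pieces of each list with separators $0^{19d}$, and pad with zeros. The patterns begin and end with 1, so this creates no new occurrence of them. We obtain $d$ shattered strings of length $L$ whenever $L$ is at least a suitable constant times $2^d/\sqrt d$. This allows $d=\log L+\frac12\log\log L-O(1)$, and for large $L$ the patterns then have length at most $19d\le20\log L\le k$. ∎
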